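# The Worst-Case Order of Convergence of the Single-Rank Brown–Dennis Algorithm and of Broyden's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Dennis minimize a sum of squares in $N$ variables by applying Broyden's update to the Hessian of each residual. We determine the worst-case local R-order of this algorithm at a nonsingular stationary point, for residuals with Lipschitz continuous Hessians. It is $5^{1/7}$ when $N=2$ and $2^{1/(2N-1)}$ when $N\ge3$. The same numbers give the worst-case local R-order of Broyden's method at a nonsingular zero of $N$ equations with Lipschitz continuous Jacobian, for which Gay proved the lower bound $2^{1/(2N)}$. The proof uses a determinant inequality for linear problems, and examples assembled from Gauss's continued fraction. For each $N\ge2$ we also obtain a $C^2$ system on which Broyden's method has no Q-order above one and is not $(2N-1)$-step Q-quadratic.

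## 1. Introduction

Let $F=(f_1,\dots,f_M)^T$ map $E^N$ into $E^M$, and consider the minimization of $\phi(x)=\|F(x)\|^2$. The stationary points of $\phi$ are the zeros of $G=J_F^TF$. If $H_i$ is the Hessian of $f_i$, then

$$J_G(x)=J_F(x)^TJ_F(x)+\sum_{i=1}^M f_i(x)H_i(x).$$

Brown and Dennis [1] replaced each $H_i$ in Newton's method by a matrix updated from first derivatives. They proved local linear convergence to a stationary point $x^*$, and quadratic convergence when $F(x^*)=0$. Their algorithms were designed for the case $F(x^*)\ne0$, however. One would like to know how much of Newton's speed can be guaranteed in that case.

For their single-rank algorithm, this leads to the corresponding question about Broyden's method [2] for $N$ equations. That method converges superlinearly [3]; see [5] for methods in which part of the Jacobian is computed, and [8] for explicit superlinear estimates. Gay [6] proved that it solves a linear system in at most $2N$ steps, a property studied further in [7] and [11]. He deduced $2N$-step Q-quadratic convergence when the Jacobian is Lipschitz continuous, and hence R-order at least $2^{1/(2N)}$. We know of no better published bound for general systems. On the basis of high-precision experiments, Mannel [10] conjectured that $2N-1$ steps suffice for quadratic convergence when $N>1$, and that the method has Q-order at least $2^{1/(2N)}$.

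By the R-order of a sequence with errors $\varepsilon_n\to0$ we mean $\liminf(\log(1/\varepsilon_n))^{1/n}$. For $N\ge2$ put

$$\tau_N=\min\{2^{1/(2N-1)},\,5^{1/(4N-1)}\}=\begin{cases}5^{1/7},&N=2,\\ 2^{1/(2N-1)},&N\ge3.\end{cases}\tag{1}$$

Under the usual nonsingularity and Lipschitz hypotheses, and from every sufficiently good starting point and matrices, we prove that both algorithms satisfy

$$\varepsilon_n\le\exp(-c\,\tau_N^{\,n})$$

for some $c>0$ and all large $n$ (Theorem 1). We then construct problems satisfying the same hypotheses, with arbitrarily good starting data, on which $\varepsilon_n\ge\exp(-C\tau_N^{\,n})$ (Theorems 2 and 3). Thus $\tau_N$ is the exact worst-case order.

In this class of problems both of Mannel's conjectures fail. The R-order which the first would have implied is nevertheless correct for $N\ge3$. It is false for $N=2$, because $5^3<2^7$. The examples attaining $\tau_N$ have finite smoothness, and we do not determine the worst case among analytic problems.

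The algorithms are stated in §2. In §3 we prove the convergence theorem, and in §4 we construct the examples.

## 2. Description of the algorithms

Vector norms are Euclidean, matrix norms are spectral, and gradients are columns. We write

$$s_n=x_{n+1}-x_n,\qquad \Pi_n=\frac{s_ns_n^T}{\|s_n\|^2},\qquad \varepsilon_n=\|x_n-x^*\|.$$

Throughout, $N\ge2$ and $m=2N-1$. An iteration stops if its step is zero.

**ALGORITHM 2.1** (Brown and Dennis [1, Algorithm 2.1]). Start from $x_0$ and $N\times N$ matrices $B_{1,0},\dots,B_{M,0}$. For $n\ge0$ set

$$A_n=J_F(x_n)^TJ_F(x_n)+\sum_i f_i(x_n)B_{i,n},\qquad s_n=-A_n^{-1}G(x_n),$$

$$B_{i,n+1}=B_{i,n}+[\nabla f_i(x_{n+1})-\nabla f_i(x_n)-B_{i,n}s_n]\frac{s_n^T}{\|s_n\|^2}.$$

**ALGORITHM 2.2** (Broyden [2]). To solve $P(x)=0$, where $P:E^N\to E^N$, start from $x_0$ and $A_0$. For $n\ge0$ set

$$s_n=-A_n^{-1}P(x_n),\qquad A_{n+1}=A_n+[P(x_{n+1})-P(x_n)-A_ns_n]\frac{s_n^T}{\|s_n\|^2}.$$

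We use the following hypothesis, in a neighborhood of $x^*$.

**(L)** For Algorithm 2.1: each $f_i$ is $C^2$, $G(x^*)=0$, the matrix $A=J_G(x^*)$ is nonsingular, and $\|H_i(x)-H_i(x^*)\|\le K\|x-x^*\|$. For Algorithm 2.2: $P$ is $C^1$, $P(x^*)=0$, the matrix $A=J_P(x^*)$ is nonsingular, and $\|J_P(x)-A\|\le K\|x-x^*\|$.

**REMARK 2.1.** We take the following local result from [1, Theorem 1 and its proof] and [3]. Assume (L). Let $x_0$ be sufficiently close to $x^*$, and let the $B_{i,0}$ be sufficiently close to the $H_i(x_0)$, or $A_0$ to $J_P(x_0)$. Then the iteration is well defined, $\varepsilon_{n+1}\le\varepsilon_n/2$, and the matrices $B_{i,n}$, $A_n$, $A_n^{-1}$ are bounded. In particular $\varepsilon_n/2\le\|s_n\|\le3\varepsilon_n/2$.

**REMARK 2.2.** In this situation put $B_n=A^{-1}A_n$ and $E_n=B_n-I$. Both algorithms satisfy

$$B_ns_n=-(x_n-x^*)+O(\varepsilon_n^2),\qquad E_{n+1}=E_n(I-\Pi_n)+O(\varepsilon_n).\tag{2}$$

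The first relation is Taylor's formula for $G$ or $P$. For Algorithm 2.2 the second follows from $P(x_{n+1})-P(x_n)=As_n+O(\varepsilon_n\|s_n\|)$. For Algorithm 2.1 the same reasoning gives

$$B_{i,n+1}-H_i(x^*)=[B_{i,n}-H_i(x^*)](I-\Pi_n)+O(\varepsilon_n),$$

and it remains to note that $A_n-A=\sum_if_i(x^*)[B_{i,n}-H_i(x^*)]+O(\varepsilon_n)$.

Section 3 uses only (2) and the conclusions of Remark 2.1.

## 3. Convergence results

We begin with Broyden's method for the linear equation $x=0$. Here $B_ls_l=-x_l$ and $x_{l+1}=-E_ls_l$, where $E_l=B_l-I$. The iteration is therefore

$$E_{l+1}=E_l(I-\Pi_l),\qquad B_{l+1}s_{l+1}=E_ls_l.\tag{3}$$

The first lemma is a quantitative form of Gay's termination theorem.

**LEMMA 1.** *In (3), suppose that $B_0,\dots,B_{2N-1}$ are nonsingular and that $s_0,\dots,s_{2N-2}$ are nonzero. Then*

$$\prod_{i=0}^{N-1}\frac{\|s_{2i+1}\|}{\|s_{2i}\|}\le|\det E_0|.\tag{4}$$

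*Moreover $E_{2N-1}$ is nilpotent and $E_{2N-1}s_{2N-1}=0$.*

*Proof.* Suppose that a subspace $W$ contains $s_l$ and is invariant under $E_l$. Then $E_{l+1}W\subset E_lW\subset W$. Hence $B_{l+1}W=W$, and (3) gives $s_{l+1}\in W$. By induction $W$ contains all later steps, and its images under the later matrices $E_k$ decrease.

Since $E_{l+1}s_l=0$, there is a subspace $W'\subset W$ of codimension one in $W$ which contains $E_{l+1}W$. If $l+2\le2N-1$, then $W'$ is invariant under $E_{l+2}$ and contains $s_{l+2}=B_{l+2}^{-1}E_{l+1}s_{l+1}$.

Starting from $W_0=E^N$ and $l=0$, we obtain subspaces $W_0\supset\dots\supset W_N=\{0\}$ such that, for $i<N$,

$$\dim W_i=N-i,\qquad s_k\in W_i\ \ (k\ge2i),\qquad E_kW_i\subset W_{i+1}\ \ (k\ge2i+1).$$

The last two assertions of the lemma follow.

Let $\Delta_i$ be the absolute value of the determinant of $E_{2i}$ on its invariant subspace $W_i$. Fix $i\le N-2$ and put $l=2i$. Write $u_k=s_k/\|s_k\|$, and let $\nu$ be a unit vector of $W_i$ orthogonal to $W_{i+1}$.

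On $W_i\cap u_l^\perp$ the matrices $E_l$ and $E_{l+1}$ agree. They map this space into $W_{i+1}$, multiplying $(N-i-1)$-dimensional volume by some factor $V\ge0$. Thus $\Delta_i=V|\nu^TE_lu_l|$. Also $\nu^TE_ls_l=\nu^T(I+E_{l+1})s_{l+1}=\nu^Ts_{l+1}$, so that

$$\Delta_i=\frac{\|s_{l+1}\|}{\|s_l\|}\,V\,|\nu^Tu_{l+1}|.$$

Next consider $E_{l+2}=E_{l+1}(I-\Pi_{l+1})$ on $W_{i+1}$. The projection multiplies volume by $|\nu^Tu_{l+1}|$. The map $E_{l+1}=E_l(I-\Pi_l)$ multiplies volume in any hyperplane of $W_i$ by at most $V$. Hence $\Delta_{i+1}\le V|\nu^Tu_{l+1}|$, and

$$\frac{\|s_{2i+1}\|}{\|s_{2i}\|}\,\Delta_{i+1}\le\Delta_i.$$

Finally, on the line $W_{N-1}$ we have $s_{2N-1}=B_{2N-1}s_{2N-1}=E_{2N-2}s_{2N-2}$. Thus $\Delta_{N-1}=\|s_{2N-1}\|/\|s_{2N-2}\|$, and (4) follows. ∎

We now compare the nonlinear iteration with a linear one, as Gay did. There are two further ingredients. The linear iteration is made to reproduce the first step exactly, and its initial error matrix is nearly singular.

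**LEMMA 2.** *In the situation of Remark 2.1, suppose that the iteration does not stop. There is a constant $\Lambda$ such that, for each large $n$, at least one of the following inequalities holds:*

$$\varepsilon_{n+m}\le\Lambda\,\varepsilon_n\varepsilon_{n+1},\tag{5}$$

$$\prod_{i=0}^{N-1}\frac{\varepsilon_{n+2i+1}}{\varepsilon_{n+2i}}\le\Lambda\,\varepsilon_{n-1}.\tag{6}$$

*Proof.* Take $x^*=0$ and put $\delta=\varepsilon_n\varepsilon_{n+1}$. Suppose that (5) fails. Then $\delta/\varepsilon_l<1/\Lambda$ for $l\le n+m$. The implied constants below do not depend on $n$ or $\Lambda$, provided both are large.

Start the linear iteration at index $n$ from

$$\tilde x_n=x_n,\qquad \tilde B_n=B_n-(B_ns_n+x_n)\frac{s_n^T}{\|s_n\|^2}=B_n+O(\varepsilon_n).$$

Then $\tilde B_n$ is nonsingular, $\tilde s_n=s_n$, and $\tilde x_{n+1}=x_{n+1}$. By (2), $\tilde B_{n+1}=B_{n+1}+O(\varepsilon_n)$. Consequently the estimates

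$$\tilde x_l-x_l=O(\delta),\qquad \tilde B_l-B_l=O(\delta/\varepsilon_l)\tag{7}$$

hold for $l=n+1$.

Assume (7) for some $l$ with $n+1\le l\le n+m$. For large $\Lambda$, the matrix $\tilde B_l$ and its inverse are bounded. Since $\varepsilon_l^2\le\delta$,

$$\tilde B_l(\tilde s_l-s_l)=(x_l-\tilde x_l)-(B_ls_l+x_l)-(\tilde B_l-B_l)s_l=O(\delta).$$

Thus $\tilde s_l-s_l=O(\delta)$. For large $\Lambda$ this gives $\|\tilde s_l-s_l\|\le\|s_l\|/2$ and $\tilde\Pi_l-\Pi_l=O(\delta/\varepsilon_l)$. Comparing (2) with (3), we find

$$\tilde B_{l+1}-B_{l+1}=O(\delta/\varepsilon_l+\varepsilon_l)=O(\delta/\varepsilon_{l+1}).$$

So (7) holds for $l+1$. The induction has only $m$ steps, and a fixed $\Lambda$ suffices for all of them.

We have shown that $\|\tilde s_l\|$ lies between fixed positive multiples of $\varepsilon_l$ for $n\le l\le n+m$. By Lemma 1, the left side of (6) is $O(|\det(\tilde B_n-I)|)$. On the other hand, (2) gives

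$$(\tilde B_n-I)s_{n-1}=O(\varepsilon_{n-1}\|s_{n-1}\|).$$

The matrix $\tilde B_n-I$ is bounded and has a singular value which is $O(\varepsilon_{n-1})$. Its determinant is therefore $O(\varepsilon_{n-1})$, and (6) holds for large $\Lambda$. ∎

The two alternatives may occur in any order. The next lemma shows what growth they force.

**LEMMA 3.** *Let $a_n$ be nondecreasing and eventually positive, and put $b_n=a_{n+1}-a_n$. Suppose that for each large $n$ at least one of*

$$(\mathrm D_n)\quad a_{n+m}\ge a_n+a_{n+1},\qquad\quad(\mathrm T_n)\quad b_n+b_{n+2}+\dots+b_{n+m-1}\ge a_{n-1}$$

*holds. Then $a_n\ge c\,\tau_N^{\,n}$ for some $c>0$ and all large $n$.*

*Proof.* Write $t=\tau_N$. By (1), $t^m\le2$ and $t^{2m+1}\le5$. Since $t<1.3$, we also have $t^{2m+2}<13/2$. Put

$$y_k=a_k+a_{k+1},\qquad w_k=2y_k+a_{k+1}.$$

Monotonicity gives $a_{k+1}\ge y_k/2$ and $w_k\ge5y_k/2$. We prove by induction that

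$$y_k\ge c\,t^k,\qquad w_k\ge c\,t^{k+m+1}.\tag{8}$$

Choose $c>0$ so that (8) holds at $m+1$ consecutive large indices. For the inductive step write $k=n+m$, so that (8) is available at $n-1$, $n$ and $n+1$. Observe that $(\mathrm T_n)$ implies $a_{n+m}\ge y_{n-1}$.

If $(\mathrm D_n)$ holds, then $y_k\ge2a_k\ge2y_n\ge2ct^n$. If $(\mathrm T_n)$ and $(\mathrm D_{n+1})$ hold, then

$$y_k\ge y_{n-1}+y_{n+1}\ge c(t^{-1}+t)t^n\ge2ct^n.$$

In either case $y_k\ge ct^k$ and $w_k\ge5ct^n\ge ct^{k+m+1}$.

In the remaining case both $(\mathrm T_n)$ and $(\mathrm T_{n+1})$ hold. Adding them gives $a_{k+1}\ge a_n+y_{n-1}$. Together with $a_k\ge y_{n-1}$, this yields

$$y_k\ge2y_{n-1}+a_n=w_{n-1}\ge ct^k,$$

$$w_k\ge5y_{n-1}+3a_n\ge\tfrac{13}2\,y_{n-1}\ge ct^{k+m+1}.$$

This proves (8). The lemma follows from $a_{k+1}\ge y_k/2$. ∎

**THEOREM 1.** *Let $N\ge2$, assume (L), and let the starting point and matrices be as close as Remark 2.1 requires. Then each of Algorithms 2.1 and 2.2 either stops at $x^*$, or satisfies*

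$$\|x_n-x^*\|\le\exp(-c\,\tau_N^{\,n})$$

*for some $c>0$ and all large $n$.*

*Proof.* Take $\Lambda\ge1$ in Lemma 2 and put $a_n=-\log(\Lambda\varepsilon_n)$. Inequalities (5) and (6) become $(\mathrm D_n)$ and $(\mathrm T_n)$. Now apply Lemma 3. ∎

## 4. Examples attaining the bound

We first prescribe the iterates and then interpolate a function through them. This is a familiar way of making counterexamples for quasi-Newton methods; see [4], and [9] for the Q-order of BFGS.

A *run* is a sequence generated by (3), with nonsingular matrices $B_l$, which stops after finitely many nonzero steps. All its steps may be multiplied by a common positive number without changing its matrices. By (3),

$$B_{l+1}s_l=s_l,\qquad B_l=B_{l+1}\Bigl(I+\frac{s_{l+1}s_l^T}{\|s_l\|^2}\Bigr).\tag{9}$$

In particular, the last nonzero step leaves the matrix unchanged.

We need runs which are as long as possible and yet hardly alter the matrix. Let $e_1,\dots,e_N$ be the coordinate vectors, and let $U$ be the shift matrix, with $Ue_1=0$ and $Ue_{i+1}=e_i$. The notation $a\asymp b$ means that $a/b$ lies between positive constants.

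**LEMMA 4.** *Fix $\kappa>0$. There is $\rho>0$ with the following property. Let $Z$ be nilpotent with $\|Z-\kappa U\|\le\rho$, and let $0<R\le\rho$ and $0\le\gamma\le\rho$. Then there is a run such that:*

*(a) $\|B_0-I-Z\|\le\gamma$, with all matrices of the run equal to $I+Z+O(R)$;*

*(b) its final matrix is $I+Z'$ with $Z'$ nilpotent;*

*(c) $\|s_{l+1}\|/\|s_l\|\asymp R$ for $0\le l\le m-2$;*

*(d) it has exactly $m$ nonzero steps if $\gamma=0$, and exactly $m+1$ if $\gamma>0$, in which case $\|s_m\|/\|s_{m-1}\|\asymp R\gamma$.*

*The constants depend only on $N$ and $\kappa$.*

*Proof.* Put $v_i=Z^{N-i}e_N/\|Z^{N-1}e_N\|$. For small $\rho$, the matrix $V=[v_1,\dots,v_N]$ and its inverse are uniformly bounded. Moreover $\|v_1\|=1$, $Zv_1=0$ and $Zv_{i+1}=v_i$. Let

$$T=[v_1,Rv_2,\dots,R^{N-1}v_N],\qquad\Gamma=T^TT=e_1e_1^T+O(R).$$

Then $Z=R\,TUT^{-1}$. With $E_l=R\,TX_lT^{-1}$ and $s_l=R^lTp_l$, the iteration (3) becomes

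$$X_{l+1}=X_l\Bigl(I-\frac{p_lp_l^T\Gamma}{p_l^T\Gamma p_l}\Bigr),\qquad p_{l+1}=(I+RX_{l+1})^{-1}X_lp_l.\tag{10}$$

We take $X_0=U+\gamma e_Ne_1^T$. Then $E_0-Z=\gamma R^Nv_Ne_1^TV^{-1}$, whose norm is at most $\gamma$ for small $\rho$.

*The limiting recursion.* Consider (10) with $R=0$ and $\Gamma=e_1e_1^T$. Identify $e_i$ with the monomial $z^{i-1}$. As long as the polynomials $p_l$ have nonzero constant terms, put $q_l=p_l/p_l(0)$. Since $e_1^T(I-q_le_1^T)=0$, induction gives $X_{l+1}=U(I-q_le_1^T)$. If we set $q_{-1}=1-\gamma z^N$, it follows that $X_lq_l=(q_l-q_{l-1})/z$ for $l\ge0$. Taking $p_0=q_0$, the recursion reads

$$q_l-q_{l-1}=c_l\,z\,q_{l+1},\qquad q_{l+1}(0)=1,\qquad p_{l+1}=c_0\cdots c_l\,q_{l+1}.\tag{11}$$

This is the classical recursion for expanding a quotient of power series in a continued fraction.

For $\gamma=0$ we solve it with Gauss's contiguous relation [13, Chapter XVIII],

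$${}_2F_1(a,b+1;c+1;z)-{}_2F_1(a,b;c;z)=\frac{a(c-b)}{c(c+1)}\,z\;{}_2F_1(a+1,b+1;c+2;z).$$

This relation and the symmetry of ${}_2F_1$ in $a,b$ show that (11) is satisfied by

$$q_{2i-1}={}_2F_1(i+1-N,\,i;\,2i+1;\,z),\qquad q_{2i}={}_2F_1(i+1-N,\,i+1;\,2i+2;\,z)$$

for $0\le i\le N-1$, with

$$c_{2i}=\frac{i+1-N}{4i+2},\qquad c_{2i+1}=\frac{i+1+N}{4i+6}\qquad(0\le i\le N-2).$$

These $q_l$ are polynomials of degree at most $N-1$, and $q_{-1}=1$. None of $c_0,\dots,c_{m-2}$ vanishes.

*Perturbation.* Use this $q_0$ as $p_0$ for all values of the parameters. Then $p_0,\dots,p_m$ and $X_0,\dots,X_m$ are smooth functions of $(\gamma,R,\Gamma)$ near $(0,0,e_1e_1^T)$. The constant terms of $p_0,\dots,p_{m-1}$ stay away from zero. For small $\rho$, therefore, $B_0,\dots,B_m$ are nonsingular and $\|s_l\|\asymp R^l$ for $l\le m-1$. This proves (c).

Lemma 1 now shows that $E_m$ is nilpotent and $E_ms_m=0$. Hence we have a run with at most $m+1$ nonzero steps, and (b) holds. All its step ratios are $O(R)$, so (9) completes the proof of (a).

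*The last step.* If $\gamma=0$, then $\det E_0=0$, and (4) gives $p_m=0$. To treat $\gamma>0$, return to the limiting recursion (11), whose coefficients $c_l$ now depend smoothly on $\gamma$. Induction gives

$$\deg q_{2i}\le N-1-i,\qquad \deg q_{2i-1}\le N-i,$$

and shows that the coefficient of $z^{N-i}$ in $q_{2i-1}$ is $\pm\gamma/(c_0c_2\cdots c_{2i-2})$. Taking $i=N-1$, we obtain

$$p_m=c_0\cdots c_{m-2}\,\frac{q_{m-1}-q_{m-2}}z=\pm\gamma\,c_1c_3\cdots c_{m-2}\,e_1.$$

Thus $\partial p_m/\partial\gamma$ is nonzero at $(0,0,e_1e_1^T)$, and it is close to that nonzero vector throughout a neighborhood. For the actual values of $R$ and $\Gamma$ we know that $p_m$ vanishes at $\gamma=0$. Integration in $\gamma$ shows that the first component of $p_m$ has size $\asymp\gamma$, and that $p_m=O(\gamma)$. Hence $\|s_m\|\asymp R^m\gamma$, which proves (d). ∎

We next join infinitely many runs, in two different ways.

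**LEMMA 5.** *Let $0<\theta\le1/10$. There are sequences $x_n\to0$, $g_n$ and $B_n$, with $s_n=x_{n+1}-x_n$ and $d_n=g_n-x_n$, such that:*

*(i) $\|s_0\|=\theta$, $\ 0<\|s_{n+1}\|\le\|s_n\|/10$, and $\|B_n-I\|\le\theta^2$;*

*(ii) $B_ns_n=-g_n$, $\ B_{n+1}s_n=g_{n+1}-g_n$, and $B_{n+1}-B_n$ vanishes on $s_n^\perp$;*

*(iii) $\|d_n\|\le\theta\|s_n\|^2$ and $d_n=o(\|s_n\|^2)$.*

*They can be chosen to have either one of the following properties.*

*(I) $\|s_n\|\ge\exp(-C\,2^{n/m})$ for all $n$.*

*(II) $\|s_n\|\ge\exp(-C\,5^{n/(2m+1)})$ for all $n$. In addition, $\|s_{n+1}\|=\|s_n\|^{1+o(1)}$ along one subsequence, and $\|s_{n+m}\|=\|s_n\|^{5/3+o(1)}$ along another.*

*Proof.* *The steps.* Let $\kappa=\theta^2/4$, $Z_0=\kappa U$ and $R_j=2^{-j}R$, where $R$ will be small. Run $j$ is obtained from Lemma 4 with data $(Z_j,R_j,\gamma_j)$, and its final matrix defines $I+Z_{j+1}$.

List the nonzero steps of all the runs consecutively as $s_0,s_1,\dots$. Scale run 0 so that $\|s_0\|=\theta$. If $s_n$ is the last step of run $j$, scale run $j+1$ so that

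$$\|s_{n+1}\|=R_j\|s_{n-1}\|\,\|s_n\|.\tag{12}$$

For (I), take every $\gamma_j=0$. For (II), take $\gamma_j=0$ and $\gamma_{j+1}=R_j\|s_n\|$ whenever $j$ is even, where $s_n$ is again the last step of run $j$.

Let $\hat B_n$ be the matrix used for step $s_n$ in its own run. Lemma 4 gives $Z_{j+1}-Z_j=O(R_j)$, and the step ratios in run $j$, including (12), are $O(R_j)$. Choose $R\le\theta^2/20$ so small that Lemma 4 applies at every stage, that $\|\hat B_n-I\|\le\theta^2/2$, and that $\sum\|s_{n+1}\|/\|s_n\|\le1/10$. The matrices $\hat B_n$ then converge to a limit $B_\infty$.

*The matrices.* Put

$$M_n=I+\frac{s_{n+1}s_n^T}{\|s_n\|^2},\qquad B_n=B_\infty\lim_{k\to\infty}M_kM_{k-1}\cdots M_n.$$

The products converge and have norm at most 2, and $B_n=B_{n+1}M_n$.

Let $Y_k=\hat B_k-\hat B_{k+1}M_k$. By (9), $Y_k=0$ unless $s_k$ ends a run. If it ends run $j$, then $\|\hat B_{k+1}-\hat B_k\|\le\gamma_{j+1}\le R_j\|s_k\|$, and (12) gives $\|Y_k\|\le3R_j\|s_{k-1}\|$. Telescoping yields

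$$\hat B_n-B_n=\sum_{k\ge n}Y_kM_{k-1}\cdots M_n.$$

It follows that $\|B_n-\hat B_n\|\le7R\theta$, which completes (i). More precisely, if $s_n$ belongs to run $j$, then

$$\|B_{n+1}-\hat B_{n+1}\|\le7R_j\|s_n\|.$$

Now $\hat B_{n+1}s_n=s_n$ unless $s_n$ ends its run. In that case $\hat B_ns_n=s_n$ and $\|\hat B_{n+1}-\hat B_n\|\le R_j\|s_n\|$. In both cases,

$$\|(B_{n+1}-I)s_n\|\le8R_j\|s_n\|^2.\tag{13}$$

*The points and values.* Set $x_n=-\sum_{k\ge n}s_k$ and $g_n=-B_ns_n$. Property (ii) follows from $B_n=B_{n+1}M_n$. Also $d_n\to0$ and $d_{n+1}-d_n=(B_{n+1}-I)s_n$. Summing (13) gives $\|d_n\|\le9R_j\|s_n\|^2$, which proves (iii).

*The rates.* Call $\log(1/\|s_n\|)$ the level of step $n$, and let $\lambda_j$ be the level of the first step of run $j$. By (12), $\lambda_{j+1}\ge2\lambda_j$, so $j=o(\lambda_j)$. By Lemma 4(c), the first $m$ steps of run $j$ all have level $\lambda_j+O(j+1)$.

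In case (I), each run has $m$ steps and $\lambda_{j+1}=2\lambda_j+O(j+1)$. Hence $\lambda_j=O(2^j)$, as required.

In case (II), let $j$ be even and write $\lambda=\lambda_j$. Then $\log(1/\gamma_{j+1})=\lambda+O(j+1)$. By Lemma 4(d) and (12), the levels from the start of run $j$ to the start of run $j+2$ are, up to $O(j+1)$,

$$\underbrace{\lambda,\dots,\lambda}_{m},\quad\underbrace{2\lambda,\dots,2\lambda}_{m},\quad3\lambda,\quad5\lambda.$$

Thus $\lambda_{j+2}=5\lambda_j+O(j+1)$ after $2m+1$ steps, and $\lambda_{2i}=O(5^i)$. The first two steps of these runs give the first subsequence in (II). The step of level $3\lambda$ is followed by $m$ steps of level $5\lambda$, which gives the second. ∎

To pass from sequences to functions, note that (i) gives $\frac89\|s_n\|\le\|x_n\|\le\frac{10}9\|s_n\|$. Hence $\|x_{n+1}\|\le\|x_n\|/8$, and the balls with centers $x_n$ and radii $\|s_n\|/2$ are disjoint. On the $n$th ball, $\|x\|\asymp\|s_n\|$.

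Fix a smooth function $\chi$ which is 1 for $\|x\|\le1/4$ and 0 for $\|x\|\ge1/2$. Put $\chi_n(x)=\chi((x-x_n)/\|s_n\|)$. Its derivatives of order $k$ are $O(\|s_n\|^{-k})$.

**THEOREM 2.** *Let $N\ge2$, let $A$ be nonsingular, and let $\eta>0$. There is a $C^2$ map $P:E^N\to E^N$ with $P(0)=0$, $J_P(0)=A$ and $J_P$ Lipschitz with constant 1, and there is a point $x_0$ with $\|x_0\|\le\eta$, such that Algorithm 2.2 with $A_0=J_P(x_0)$ converges to 0 and satisfies*

$$\|A_n-A\|\le\eta,\qquad\|x_n\|\ge\exp(-C\tau_N^{\,n})\qquad(n\ge0).$$

*The lower bound on $\|x_n\|$ may be replaced, for a suitable choice of $P$ and $x_0$, by the two properties*

$$\limsup\frac{\|x_{n+2N-1}\|}{\|x_n\|^2}=\infty,\qquad\limsup\frac{\|x_{n+1}\|}{\|x_n\|^p}=\infty\quad\text{for every }p>1.$$

*Proof.* With the sequences of Lemma 5, define

$$P(x)=A\Bigl[x+\sum_n\chi_n(x)d_n+\chi_0(x)(B_0-I)(x-x_0)\Bigr].$$

By (iii), the derivatives of order $k\le2$ of the infinite sum are $o(\|x\|^{2-k})$ as $x\to0$. Thus $P$ is $C^2$, with $P(0)=0$ and $J_P(0)=A$. By (i) and (iii), its second derivative is $O(\theta\|A\|)$ everywhere.

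We have $P(x_n)=Ag_n$ and $J_P(x_0)=AB_0$. By (ii), Algorithm 2.2 generates exactly the points $x_n$ and the matrices $AB_n$. For small $\theta$, the Lipschitz constant is at most 1 and the bounds involving $\eta$ hold.

For the first assertion use (I) when $N\ge3$ and (II) when $N=2$. For the second use (II). ∎

The same iterates occur in a least squares problem with nonzero residual. Both parts of $J_G(x^*)$ may be prescribed.

**THEOREM 3.** *Let $N\ge2$. Let $D$ and $S$ be symmetric, with $D$ and $A=D+S$ positive definite. There is a constant $K$ such that, for every $\eta>0$, there is a map $F:E^N\to E^{N+1}$ with the following properties.*

*(a) The Hessians $H_i$ are Lipschitz with constant $K$. The origin is a strict local minimizer of $\phi$, with $\phi(0)=1$, $J_F(0)^TJ_F(0)=D$ and $\sum f_i(0)H_i(0)=S$.*

*(b) For some starting data with $\|x_0\|\le\eta$ and $\|B_{i,0}-H_i(x_0)\|\le\eta$, Algorithm 2.1 converges to 0 with $\|x_n\|\ge\exp(-C\tau_N^{\,n})$ for all $n$.*

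*Proof.* Use Lemma 5, in case (I) when $N\ge3$ and in case (II) when $N=2$. Define

$$h(x)=1+\tfrac12x^TSx+\sum_n\chi_n(x)(Ad_n)^T(x-x_n).$$

Write $h_n=h(x_n)$ and $r_n=\nabla h(x_n)=Sx_n+Ad_n=Ag_n-Dx_n$. Put

$$\zeta_n=D^{-1/2}\bigl[(h_n-1)Dx_{n+1}-r_n(r_n^Ts_n)\bigr],\qquad F(x)=\begin{pmatrix}D^{1/2}x+\sum_n\chi_n(x)\zeta_n\\ h(x)\end{pmatrix}.$$

Since $h_n-1=O(\|s_n\|^2)$ and $r_n=O(\|s_n\|)$, we have $\zeta_n=O(\|s_n\|^3)$. Away from the origin, the derivatives of order $k\le3$ of both infinite sums are therefore $O(\|x\|^{3-k})$, with constants independent of $\theta$. This gives the Lipschitz bound and the stated values at 0. In particular $G(0)=0$ and $J_G(0)=A$, which proves (a).

Start with $B_{i,0}=0=H_i(x_0)$ for $i\le N$, and with $B_{N+1,0}=AB_0-D$. The latter matrix differs from $H_{N+1}(x_0)=S$ by $A(B_0-I)$. The starting data thus satisfy (b) for small $\theta$.

Along the points $x_n$ the gradients of the first $N$ residuals are constant, so their matrices remain zero. By (ii), the updates for the last residual produce $B_{N+1,n}=AB_n-D$, and

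$$B_{N+1,n}s_n+r_n=-Dx_{n+1}.$$

Consequently

$$\begin{aligned}A_ns_n+G(x_n)&=(D+r_nr_n^T+h_nB_{N+1,n})s_n+Dx_n+D^{1/2}\zeta_n+h_nr_n\\&=(1-h_n)Dx_{n+1}+r_n(r_n^Ts_n)+D^{1/2}\zeta_n=0.\end{aligned}$$

Finally $A_n=A+O(\theta^2)$ is nonsingular for small $\theta$. By induction, Algorithm 2.1 generates the points $x_n$, and (b) follows. ∎

**REMARK 4.1.** Brown and Dennis also proposed a symmetric algorithm, using Powell's update, and the two algorithms had identical counts in their experiments. The worst-case orders are different. The following calculation is essentially the one Powell [12] made for the DFP method.

Take $F(x)=(x^T,1)^T$ with $x\in E^2$, and start from $B_{1,0}=B_{2,0}=0$ and $B_{3,0}=\mu_0v_0v_0^T$, where $\|v_0\|=1$ and $\mu_0>0$ is small. The symmetric update gives $B_{3,n+1}=(I-\Pi_n)B_{3,n}(I-\Pi_n)$, so that $B_{3,n}=\mu_nv_nv_n^T$. Let $\omega_n$ be the angle between the lines through $s_n$ and $v_n$, with $0<\omega_0<\pi/2$. From $(I+B_{3,n+1})s_{n+1}=B_{3,n}s_n$ we get

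$$\mu_{n+1}=\mu_n\sin^2\omega_n,\qquad\tan\omega_n\tan\omega_{n+1}=1+\mu_{n+1}.$$

Thus $\tan\omega_{n+2}/\tan\omega_n=(1+\mu_{n+2})/(1+\mu_{n+1})$. Since $\mu_n$ decreases, any product of distinct such factors lies in $[(1+\mu_0)^{-1},1]$. The angles therefore stay in a compact subinterval of $(0,\pi/2)$, and

$$\frac{\|s_{n+1}\|}{\|s_n\|}\ge\frac{\mu_n\cos\omega_n}{1+\mu_0}\ge c^{\,n+1}$$

for some $c>0$. The R-order is one. By contrast, Theorem 1 guarantees the single-rank algorithm order at least $\tau_N>1$ from every sufficiently good start.
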